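# Compressed sensing and best k-term trigonometric approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Dahmen and DeVore asked how many fixed linear measurements are needed to recover every signal of length $N$, in a given norm, to the accuracy of its best $k$-term approximation. For the Euclidean norm they showed that a fixed proportion of $N$ is needed, even for $k=1$. We determine how far this obstruction extends when the signal is a trigonometric polynomial and the error is measured in a function norm. In $L_p$ with $p\ge4$ an even integer, there is a threshold at $k=N^{1/p}$. For $k\le N^{1/p-\varepsilon}$, an explicit deterministic matrix with $N^{1-\delta}$ rows is instance optimal, although Gaussian and Bernoulli matrices of this size fail. For $k\ge N^{1/p+\varepsilon}$, every matrix needs a fixed proportion of $N$ rows. The lower bound holds for all real $2<p<\infty$. We also show that, for fixed $k$, instance optimality with $o(N)$ measurements is possible in a rearrangement invariant space exactly when that space does not contain $L_2$.

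**Key Words:** compressed sensing, instance optimality, best $k$-term approximation, trigonometric system, matrix rigidity, rearrangement invariant spaces.

**AMS Subject Classification:** 41A46, 42A10, 46E30, 94A12

## 1 Introduction

A classical way to compress a periodic signal is to replace it by a sum of a few harmonics. Let $e(t):=e^{2\pi it}$ and $e_j(t):=e(jt)$, and let $\mathcal T_N$ be the space of polynomials

$$f=\sum_{j=0}^{N-1}\hat f(j)e_j,\qquad \hat f\in\mathbb C^N,$$

on $\mathbb T=\mathbb R/\mathbb Z$. Write $\Sigma_k$ for the set of those with at most $k$ nonzero coefficients. The error of best $k$-term approximation in a norm $X$ is

$$\sigma_k(f)_X:=\min_{g\in\Sigma_k}\|f-g\|_X. \tag{1.1}$$

In compressed sensing one observes only $\Phi f:=\Phi\hat f$, where $\Phi$ is a complex $n\times N$ matrix chosen in advance. A decoder is any map $\Delta:\mathbb C^n\to\mathcal T_N$. Following Cohen, Dahmen and DeVore [5], we call $(\Phi,\Delta)$ *instance optimal* of order $k$ in $X$, with constant $C_0$, if

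$$\|f-\Delta(\Phi f)\|_X\le C_0\,\sigma_k(f)_X,\qquad f\in\mathcal T_N. \tag{1.2}$$

The problem of finding the least possible $n$ is posed in [5] for a general norm, and is studied there for the $\ell_p$ norms of the coefficients, $1\le p\le2$. About $k\log(N/k)$ measurements suffice in $\ell_1$. A power of $N$ is needed when $p>1$. In $\ell_2$ one must have

$$N\le C_0^2\,n \tag{1.3}$$

already for $k=1$. This last result was extended to more general signal models in [4].

For trigonometric approximation, the usual norms are those of the function $f$. In $L_2$, Parseval's identity gives (1.3) again. The literature on sampling recovery avoids this obstruction by changing the norm on the right of (1.2), typically to the uniform norm or the Wiener norm [6, 9, 14]. We keep the same norm on both sides and ask:

**For which function norms $X$, and for which range of $k$, can (1.2) hold with a fixed constant $C_0$ and $n=o(N)$?**

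There are reasons to expect a negative answer for all $L_p$ with $p<\infty$. We shall see in §3 that (1.3) persists, up to constants, for $p\le2$. For $2<p<\infty$ it persists, with probability at least $1/2$, for any matrix whose columns are given random signs. Thus neither the standard random ensembles nor the restricted isometry property can give a positive result.

Nevertheless, there is a range of $k$ in which compression is possible, and for even $p$ we find its exponent. Fix $\varepsilon>0$ and let $N$ be large. In §4 we prove, for every real $2<p<\infty$ and every fixed $C_0$, that

$$k\ge N^{1/p+\varepsilon}\quad\text{forces}\quad n\ge c_p(1+C_0)^{-p}N. \tag{1.4}$$

The power of $C_0$ is best possible. In §5 we prove, for every even integer $p\ge4$, that

$$k\le N^{1/p-\varepsilon}\quad\text{allows}\quad n\le N^{1-\delta}\ \text{ with }\ C_0=4, \tag{1.5}$$

where $\delta=\delta(\varepsilon)>0$. The matrix is deterministic and depends only on $N$ and $\varepsilon$.

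In §6 we answer the question about norms, for fixed $k$ and all rearrangement invariant Banach function spaces $X$. Instance optimality with $n=o(N)$ is possible if and only if

$$L_2\not\subset X. \tag{1.6}$$

For example, it is possible in the Lorentz space $L_{2,s}$ exactly when $s<2$.

When $p>2$ is not an even integer, we do not know whether (1.5) holds. In §7 we obtain it in the much smaller range $k\le c(\log N)^2$, and we give a mixed-norm estimate for $k\le N^{1/2-\varepsilon}$.

The closest earlier work concerns Kolmogorov widths. Alman and Williams [1] proved that Walsh–Hadamard matrices are not rigid, and Dvir and Liu [8] did the same for Fourier matrices. Malykhin [10] deduced from [1] that $N$ Walsh functions can be approximated in $L_q$, $q<2$, by a space of dimension $N^{1-\delta}$. Sinai [16] proved that $N$ exponentials can be approximated in $L_q$, $1\le q<2$, in dimension $o(N)$. See also [12] for bounded orthonormal systems and Fourier matrices, and [2] for independent functions in symmetric spaces.

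By duality, such results bound each Fourier coefficient of a vector in the null space of a suitable $\Phi$. We claim no novelty for that phenomenon in $L_q$, and our Lemma 5.1 adapts the interpolation idea of [1]. What is new here is the critical sparsity $N^{1/p}$, with bounds from both sides, and the criterion (1.6). The proof of (1.6) extends Sinai's theorem to every rearrangement invariant space not contained in $L_2$. The lower bound (1.4) combines the trace argument of [5] with weak moment estimates, a tool used for widths in [11, 13].

We count measurements only. Our decoder searches over all sets of $k$ frequencies, and we make no claim about its running time.

## 2 Trigonometric polynomials and their samples

We collect the standard facts to be used. For an exponent $p$, we write $q$ for its conjugate. The Wiener norm $\|f\|_A:=\sum_j|\hat f(j)|$ is submultiplicative and dominates $\|f\|_{L_\infty}$.

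For $f\in\mathcal T_B$, let $Sf:=(f(t/B))_{t\in\mathbb Z_B}$ be its vector of samples. If $\mathcal F_B$ is the unitary matrix with entries $B^{-1/2}e(-jt/B)$, then $\mathcal F_BSf=\sqrt B\,\hat f$. The Marcinkiewicz–Zygmund inequalities [17, Ch. X, §7] state that for $1<p<\infty$,

$$\mu_p^{-1}\|f\|_{L_p}\le B^{-1/p}\|Sf\|_{\ell_p}\le\mu_p\|f\|_{L_p},\qquad f\in\mathcal T_B, \tag{2.1}$$

with $\mu_p$ independent of $B$.

For $2\le p<\infty$, independent random signs $\epsilon_i$ and arbitrary frequencies $j_i$, Khintchine's inequality gives

$$\mathbb E\Big\|\sum_i\epsilon_ia_ie_{j_i}\Big\|_{L_p}\le\kappa_p\|a\|_{\ell_2}. \tag{2.2}$$

Maurey's empirical method [15] then yields

$$\sigma_k(f)_{L_p}\le2\kappa_pk^{-1/2}\|f\|_A. \tag{2.3}$$

Indeed, draw $j_1,\dots,j_k$ independently with probabilities $|\hat f(j)|/\|f\|_A$. The polynomial $k^{-1}\|f\|_A\sum_i\operatorname{sgn}(\hat f(j_i))e_{j_i}$ has mean $f$, and symmetrization followed by (2.2) bounds its expected error.

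The Dirichlet kernel $D_H(\theta):=\sum_{l=0}^{H-1}e(l\theta)$ is bounded in modulus by $H$ and by $1/(2\operatorname{dist}(\theta,\mathbb Z))$. Hence, for $H\le b$ and all real $\theta$,

$$\sum_{s=0}^{b-1}|D_H(\theta+s/b)|\le 2H+2\sum_{l=1}^{b}\frac b{2l}\le b(3+\ln b). \tag{2.4}$$

Finally, the Hartley matrix

$$\mathcal H_b:=\tfrac{1+i}2\mathcal F_b+\tfrac{1-i}2\mathcal F_b^* \tag{2.5}$$

is real and symmetric, and $\mathcal H_b^2=\mathrm{Id}$. It maps a character of $\mathbb Z_b$ to a vector with at most two nonzero entries, each of modulus at most $\sqrt b$. If $b\equiv2\pmod4$, its trace is zero, because the shift $s\mapsto s+b/2$ changes the sign of $e(s^2/b)$.

## 3 Instance optimality and the distance to the null space

Let $\mathcal N\subset\mathcal T_N$ be the null space of $\Phi$. Every subspace of codimension at most $n$ arises in this way. The following lemma is a form of the null space criterion of [5].

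**Lemma 3.1** *(i) If (1.2) holds, then for all $f\in\mathcal T_N$,*

$$\|f\|_X\le(1+C_0)\big(\operatorname{dist}_X(f,\mathcal N)+\sigma_k(f)_X\big). \tag{3.1}$$

*(ii) Suppose that $\|\cdot\|_Y\le\|\cdot\|_X$ and that*

$$\|g\|_Y\le K\|g-\eta\|_X,\qquad g\in\Sigma_{2k},\ \eta\in\mathcal N. \tag{3.2}$$

*Then some decoder satisfies $\|f-\Delta(\Phi f)\|_Y\le(1+2K)\sigma_k(f)_X$ for all $f\in\mathcal T_N$.*

**Proof:** In (i) we have $\Delta(0)=0$. Therefore every $\eta\in\mathcal N$ satisfies

$$\|\eta\|_X\le C_0\sigma_k(\eta)_X\le C_0\big(\sigma_k(f)_X+\|f-\eta\|_X\big),$$

and (3.1) follows from the triangle inequality.

For (ii), let $\Delta(\Phi f)=g^*$ minimize $\operatorname{dist}_X(f-g^*,\mathcal N)$ over $\Sigma_k$. This minimization involves $f$ only through $\Phi f$. If $g$ attains (1.1), then $\operatorname{dist}_X(g-g^*,\mathcal N)\le2\sigma_k(f)_X$. By (3.2), $\|g-g^*\|_Y\le2K\sigma_k(f)_X$, which gives the claim. $\square$

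In all our positive results with constant $4$, we shall verify (3.2) with $K=3/2$. We first record what the trace argument behind (1.3) gives directly.

**Proposition 3.2** *(i) If $\|\cdot\|_X\le M\|\cdot\|_{L_2}$ and $\|e_j\|_X=1$ for all $j$, then (1.2) with $k\ge1$ implies $N\le M^2(1+C_0)^2n$.*

*(ii) Let $2\le p<\infty$, let $\Phi$ be any $n\times N$ matrix, and let $E$ be a diagonal matrix of independent random signs. With probability at least $1/2$, any constant $C_0$ for which $\Phi E$ has an instance optimal decoder of order $1$ in $L_p$ satisfies $N\le4\kappa_p^2(1+C_0)^2n$.*

**Proof:** Let $P$ be the orthogonal projection of $\mathcal T_N$ onto $\mathcal N^\perp$. Since $\sum_j\|Pe_j\|_{L_2}^2\le n$, there is a $j$ with $\|Pe_j\|_{L_2}^2\le n/N$. As $e_j-Pe_j\in\mathcal N$, part (i) follows from (3.1) with $f=e_j$.

For (ii), let $E$ act on coefficients. Then $E(e_j-Pe_j)$ is in the null space of $\Phi E$, and $Ee_j=\pm e_j$. By (2.2) and Markov's inequality, $\|EPe_j\|_{L_p}\le2\kappa_p\sqrt{n/N}$ with probability at least $1/2$. Apply (3.1) again. $\square$

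Changing the signs of columns preserves the Gaussian and Bernoulli ensembles, and it preserves all restricted isometry constants. So no assumption on these constants alone can yield (1.5).

## 4 The case $X=L_p$ with $k$ above $N^{1/p}$

To exploit (3.1), we need a polynomial that is close both to $\Sigma_k$ and to $\mathcal N$. A polynomial with a single nonzero sample can be chosen close to $\mathcal N$, but (2.3) places it near $\Sigma_k$ only when $k\gg N^{2/p}$. We shall use almost $\sqrt N$ nonzero samples, placed on a random generalized arithmetic progression. This increases the $L_p$ norm and keeps the Wiener norm small.

Let $B$ be a prime, and let $m,\rho,H$ be positive integers such that

$$H^{\rho+2m}\le\sqrt B. \tag{4.1}$$

Put $Q:=\{0,\dots,H-1\}^\rho$ and $L:=H^\rho$. Draw $\xi,a_0,\dots,a_\rho$ independently and uniformly from $\mathbb Z_B$, and set

$$t_l:=a_0+l_1a_1+\dots+l_\rho a_\rho,\qquad F:=\sum_{l\in Q}e(\xi t_l/B)\,\delta_{t_l}\in\mathbb C^{\mathbb Z_B}, \tag{4.2}$$

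where $\delta_t$ is the coordinate vector at $t$. Let $f\in\mathcal T_B$ be defined by $Sf=F$.

**Lemma 4.1** *Let $2\le p\le2m$. Then $\|F\|_{\ell_p}^p\ge L$ always, and*

$$\mathbb E\|f\|_A\le1+(3+\ln B)^\rho. \tag{4.3}$$

*Moreover, with $K_m:=8+2m4^m$,*

$$\mathbb E|\langle F,v\rangle|^p\le K_m\frac LB\|v\|_{\ell_2}^p,\qquad v\in\mathbb C^{\mathbb Z_B}. \tag{4.4}$$

**Proof:** The numbers $|F(t)|=\#\{l:t_l=t\}$ are nonnegative integers with sum $L$. This proves the first statement.

Next,

$$|\hat f(j)|=B^{-1}\prod_{i=1}^\rho|D_H((\xi-j)a_i/B)|.$$

Condition on $\xi$. The term $j=\xi$ equals $L/B\le1$. For $j\ne\xi$, the residues $(\xi-j)a_i$ are independent and uniform, so (2.4) bounds the mean of $|\hat f(j)|$ by $B^{-1}(3+\ln B)^\rho$. This proves (4.3).

For (4.4), normalize $\|v\|_{\ell_2}=1$, so that $\|v\|_{\ell_\infty}\le1$ and $\|v\|_{\ell_1}\le\sqrt B$. Expanding the power and averaging over $\xi$ gives

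$$\mathbb E|\langle F,v\rangle|^{2m}\le\sum_{l^1,\dots,l^{2m}\in Q}\mathbb E\Big[\mathbf 1_{\{x_1+\dots+x_m=x_{m+1}+\dots+x_{2m}\}}\prod_{i=1}^{2m}|v(x_i)|\Big], \tag{4.5}$$

where $x_i:=t_{l^i}$. Let $r$ be the dimension of the affine span of $l^1,\dots,l^{2m}$ over the field $\mathbb Z_B$. We claim that the corresponding term in (4.5) is at most $B^{-1-r/2}$.

Suppose first that $r\le2m-2$. Choose $r+1$ affinely independent points among the $l^i$. Their variables $x_i$ are independent and uniform; call them free. At least one index $i^*$ remains. The variable $x_{i^*}$ is a linear combination of the free variables with coefficients summing to $1$, so some free variable has a nonzero coefficient $c$ in it.

Discard the indicator, and all factors other than the free ones and $|v(x_{i^*})|$. Summation over the distinguished free variable contributes at most

$$\max_y\sum_x|v(x)||v(cx+y)|\le1,$$

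by the Cauchy–Schwarz inequality. Each of the other $r$ free variables contributes at most $\sqrt B$. The term is therefore at most $B^{-r-1}B^{r/2}$, as claimed.

If $r=2m-1$, all the $x_i$ are independent and uniform. The indicator now expresses $x_{2m}$ through the others, with coefficients $\pm1$. The same summation gives the bound $B^{-2m}B^{m-1}\le B^{-1-r/2}$.

We next count the tuples with a given $r$. There are at most $4^m$ choices for the positions of an affine basis, and at most $L^{r+1}$ choices for its points. An $r$-dimensional affine subspace projects injectively onto some $r$ coordinates, so it contains at most $H^r$ points of $Q$. Hence there are at most $4^mL^{r+1}H^{2mr}$ tuples. By (4.1),

$$\mathbb E|\langle F,v\rangle|^{2m}\le4^m\frac LB\sum_{r=0}^{2m-1}\Big(\frac{LH^{2m}}{\sqrt B}\Big)^r\le2m4^m\frac LB.$$

Condition (4.1) also holds with $m$ replaced by $1$, so $\mathbb E|\langle F,v\rangle|^2\le8L/B$. Since $|z|^p\le|z|^2+|z|^{2m}$, we obtain (4.4). $\square$

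**Theorem 4.2** *Let $2<p<\infty$. There is $c_p>0$ such that, for every $\varepsilon>0$ and $N\ge N_0(p,\varepsilon)$, the validity of (1.2) in $L_p$ implies*

$$1+C_0\ge c_p\min\Big\{\Big(\frac Nn\Big)^{1/p},\ \Big(\frac k{N^{1/p+\varepsilon}}\Big)^{1/2}\Big\}. \tag{4.6}$$

**Proof:** Choose a prime $B\in[N/2,N]$ and put $m:=\lceil p/2\rceil$. Fix $\rho$ so large that $\rho/(2\rho+4m)\ge(1-\varepsilon)/2$, and let $H:=\lfloor B^{1/(2\rho+4m)}\rfloor$. Then (4.1) holds, and

$$B/L\le2^\rho B^{(1+\varepsilon)/2}. \tag{4.7}$$

The space $S(\mathcal N\cap\mathcal T_B)$ has codimension at most $n$ in $\mathbb C^{\mathbb Z_B}$. Let $P$ be the orthogonal projection onto its orthogonal complement. We have $(PF)(t)=\langle F,P\delta_t\rangle$ and $\|P\delta_t\|_{\ell_2}\le1$. Thus (4.4) gives

$$\mathbb E\|PF\|_{\ell_p}^p\le K_m\frac LB\sum_t\|P\delta_t\|_{\ell_2}^2\le K_m\frac{Ln}B.$$

By Markov's inequality, there is a realization for which both

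$$\|PF\|_{\ell_p}^p\le3K_mLn/B\qquad\text{and}\qquad\|f\|_A\le6(3+\ln B)^\rho.$$

The polynomial with samples $F-PF$ belongs to $\mathcal N$. Using (2.1) and $\|F\|_{\ell_p}^p\ge L$, we find

$$\frac{\operatorname{dist}_{L_p}(f,\mathcal N)}{\|f\|_{L_p}}\le\mu_p^2\Big(\frac{6K_mn}N\Big)^{1/p}.$$

By (2.1), (2.3) and (4.7), we also have, for $N\ge N_0(p,\varepsilon)$,

$$\frac{\sigma_k(f)_{L_p}}{\|f\|_{L_p}}\le12\kappa_p\mu_p\,k^{-1/2}(3+\ln B)^\rho\Big(\frac BL\Big)^{1/p}\le k^{-1/2}N^{\frac1{2p}+\frac\varepsilon2}.$$

Inserting these two bounds in (3.1) proves (4.6). $\square$

Applying the theorem with $\varepsilon/2$ in place of $\varepsilon$ gives (1.4), with a different constant $c_p$.

**Remark 4.3** The term $(N/n)^{1/p}$ is attained, up to a constant depending on $p$, by point samples. Fix $0<\nu<1$ and let $k\le N^{2/(p+2)-\varepsilon}$. Since $2/(p+2)>1/p$, this range overlaps that of (1.4) when $\varepsilon$ is small. Keep each of the points $t/N$ independently with probability $\nu$.

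If $g\in\Sigma_{2k}$ and $\|Sg\|_{\ell_p}=1$, then $\|Sg\|_{\ell_\infty}^p\le(2k)^{p/2}/N$. By Chernoff's bound, the sum of $|g|^p$ over the kept points lies in $[\nu/2,2\nu]$, except with probability $2\exp(-\nu N(2k)^{-p/2}/8)$. Take a $1/10$-net of the unit sphere for each set of $2k$ frequencies. These nets have at most $N^{2k}21^{4k}$ points in total. For large $N$, some choice of at most $2\nu N$ points therefore satisfies the estimate on all the nets.

On the whole of each sphere, the $\ell_p$ norm of the kept samples is then at least $(\nu/2)^{1/p}-\frac19(2\nu)^{1/p}\ge\frac12\nu^{1/p}$. By (2.1) and Lemma 3.1, (1.2) holds with $C_0=1+4\mu_p^2\nu^{-1/p}$.

## 5 The case $X=L_p$ with $k$ below $N^{1/p}$

The vectors used in §4 occupy about $\sqrt N$ positions in both time and frequency, as in the extremal case of the uncertainty principle [7]. We now construct a null space whose elements cannot be much more concentrated in frequency than in time. As in [1], we use a polynomial of low degree that agrees with the parity function on the middle layers of a discrete cube.

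**Lemma 5.1** *For every $0<\gamma<1$, there are an integer $b$ and a number $\delta_0>0$ with the following property. For each $B=b^r$, $r\ge1$, there is a subspace $\mathcal M\subset\mathbb C^{\mathbb Z_B}$ of codimension at most $2B^{1-\delta_0}$ such that*

$$\|\mathcal F_Bv\|_{\ell_p}\le B^\gamma\|v\|_{\ell_p},\qquad v\in\mathcal M,\quad 2\le p\le\infty. \tag{5.1}$$

**Proof:** Choose $b\equiv2\pmod4$ so large that

$$32\sqrt2\,(3+\ln b)\le b^{\gamma/2}. \tag{5.2}$$

Expansion in base $b$ identifies $\mathbb C^{\mathbb Z_B}$ with $(\mathbb C^b)^{\otimes r}$. Let $G_i$ act as $\mathcal H_b$ on the $i$-th digit, and let $G:=G_1\cdots G_r$. The $G_i$ are commuting unitary involutions. Since $\mathcal H_b$ has trace zero, their joint eigenspaces $V_\lambda$, $\lambda\in\{\pm1\}^r$, all have dimension $2^{-r}B$.

Let $w(\lambda)$ be the number of minus signs in $\lambda$, and define

$$J:=\{w\in\mathbb Z:|w-r/2|\le\gamma r/2\},\qquad\mathcal M:=\bigoplus_{w(\lambda)\in J}V_\lambda. \tag{5.3}$$

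By Hoeffding's inequality, $\mathcal M$ has codimension at most $2Be^{-\gamma^2r/2}$. We may therefore take $\delta_0=\gamma^2/(2\ln b)$. If $J$ is empty, there is nothing more to prove.

Otherwise, write $J=\{w_0,\dots,w_0+d\}$, where $d\le\gamma r$. Newton's interpolation polynomial

$$\pi(w):=(-1)^{w_0}\sum_{l=0}^d(-2)^l\binom{w-w_0}l$$

equals $(-1)^w$ on $J$. For integers $0\le w\le r$, each binomial coefficient here has modulus at most $4^r$, so $|\pi(w)|\le16^r$. The multilinear expansion

$$\pi(w(\lambda))=\sum_{\#I\le d}c_I\prod_{i\in I}\lambda_i$$

therefore has $\sum_I|c_I|\le32^r$.

Put $T:=\sum_Ic_I\prod_{i\in I}G_i$. Then $T=G$ on $\mathcal M$. Each $G_i$ has norm at most $\sqrt b$ on $\ell_p$, so

$$\|T\|_{\ell_p\to\ell_p}\le32^rb^{\gamma r/2}. \tag{5.4}$$

Each row of $\mathcal F_B$ is a tensor product of $r$ vectors of the form $b^{-1/2}(e(\theta s))_{0\le s<b}$. By (2.4) and (2.5), $\mathcal H_b$ maps such a vector to one of $\ell_1$ norm at most $\sqrt2(3+\ln b)$. So every row of the unitary matrix $\mathcal F_BG$ has $\ell_1$ norm at most $(\sqrt2(3+\ln b))^r$. Interpolation between $\ell_2$ and $\ell_\infty$ gives

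$$\|\mathcal F_BG\|_{\ell_p\to\ell_p}\le\big(\sqrt2(3+\ln b)\big)^r. \tag{5.5}$$

For $v\in\mathcal M$ we have $\mathcal F_Bv=\mathcal F_BG^2v=(\mathcal F_BG)Tv$. Now (5.1) follows from (5.2), (5.4) and (5.5). $\square$

Given $N\ge2$, let $B$ be the least power of $b$ with $B\ge N$. Define $\Phi_\gamma$ by sampling $f$ at the points $t/B$ and recording the coordinates of $Sf$ in $\mathcal M^\perp$. These are inner products with tensor products of eigenvectors of the fixed matrix $\mathcal H_b$, so no random choice is involved.

**Corollary 5.2** *Let $0<\gamma<1$ and $\delta:=\delta_0/2$. For large $N$, the matrix $\Phi_\gamma$ has at most $N^{1-\delta}$ rows. For $2\le p<\infty$, its null space satisfies*

$$\|\hat\eta\|_{\ell_p}\le b\mu_pN^{\gamma-1/2+1/p}\|\eta\|_{L_p},\qquad\eta\in\mathcal N. \tag{5.6}$$

**Proof:** Use $N\le B\le bN$, the identity $\mathcal F_BS\eta=\sqrt B\hat\eta$, Lemma 5.1 and (2.1). $\square$

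**Theorem 5.3** *Let $0<\varepsilon<1$ and $\Phi:=\Phi_{\varepsilon/2}$, so that $n\le N^{1-\delta(\varepsilon)}$ for large $N$. If $p\ge4$ is an even integer, $N\ge N_0(p,\varepsilon)$ and $k\le N^{1/p-\varepsilon}$, then some decoder satisfies (1.2) in $L_p$ with $C_0=4$.*

**Proof:** Let $g\in\Sigma_{2k}$ with $\|g\|_{L_p}=1$, and put $R:=\sqrt{2k}$. Then

$$\|g\|_{L_\infty}\le\|g\|_A\le R\|g\|_{L_2}\le R. \tag{5.7}$$

The function $u:=|g|^{p-2}g$ satisfies $\|u\|_{L_q}=1$ and $\langle g,u\rangle=1$. Because $p$ is even, $u$ is a product of $p-1$ factors equal to $g$ or $\bar g$. Hence $\|\hat u\|_{\ell_1}\le R^{p-1}$. Also,

$$\|\hat u\|_{\ell_2}^2=\int|g|^{2p-2}\le R^{p-2}.$$

Hölder's inequality now gives

$$\|\hat u\|_{\ell_q}\le\|\hat u\|_{\ell_1}^{1-2/p}\|\hat u\|_{\ell_2}^{2/p}\le R^{p-2}. \tag{5.8}$$

For $\eta\in\mathcal N$, we deduce from (5.6) and (5.8) that

$$|\langle\eta,u\rangle|\le b\mu_pN^{\varepsilon/2}\Big(\frac{2k}{N^{1/p}}\Big)^{(p-2)/2}\|\eta\|_{L_p}\le\tfrac15\|\eta\|_{L_p}$$

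once $N$ is large. Consequently,

$$1=\langle g-\eta,u\rangle+\langle\eta,u\rangle\le\|g-\eta\|_{L_p}+\tfrac15\big(1+\|g-\eta\|_{L_p}\big).$$

This is (3.2) with $K=3/2$, and Lemma 3.1 completes the proof. $\square$

Together, Theorems 4.2 and 5.3 identify $1/p$ as the critical exponent for every even $p\ge4$.

## 6 The case of a rearrangement invariant $X$

Let $X$ be a rearrangement invariant Banach function space on $\mathbb T$ with $\|1\|_X=1$, and let $X'$ be its associate space. We use the following facts from [3, Chs. 1–2].

- The space $X'$ is of the same kind, and $|\langle f,h\rangle|\le\|f\|_X\|h\|_{X'}$.
- Both norms lie between those of $L_1$ and $L_\infty$.
- Inclusions between such spaces are bounded, and $L_2\subset X$ if and only if $X'\subset L_2$.
- If the decreasing rearrangements satisfy $\int_0^th_1^*\le\int_0^th_2^*$ for all $t$, then $\|h_1\|_{X'}\le\|h_2\|_{X'}$.

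A function on a finite set is regarded as a step function on equal subintervals of $[0,1)$.

The difficulty is visible for $X=L_{2,1}$. Here $X'=L_{2,\infty}$, and no spike with a single height has an $X'$ norm much smaller than its $L_2$ norm. We therefore combine spikes of many heights in one involution, by means of the Jordan–Wigner construction of anticommuting matrices. As in [8], the Chinese remainder theorem supplies the tensor structure.

**Lemma 6.1** *Suppose that $X'\not\subset L_2$, and let $\alpha,\nu>0$. For all large $N$, there are bounded functions $h_0,\dots,h_{N-1}$ which span a space of dimension at most $\nu N$ and satisfy $\|e_j-h_j\|_{X'}\le3\alpha$.*

**Proof:** *Choice of heights.* Take a nonnegative nonincreasing $\varphi\in X'\setminus L_2$ on $(0,1)$. Put $\varphi_0:=0$ and, for $\ell\ge1$,

$$\varphi_\ell:=\varphi(2^{-\ell}),\qquad a_\ell:=2^{-\ell/2}(\varphi_\ell-\varphi_{\ell-1}),\qquad\psi_\ell:=2^{\ell/2}\mathbf 1_{(0,2^{-\ell}]}.$$

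Then $a_\ell\ge0$ and $\sum_\ell a_\ell\psi_\ell\le\varphi$.

We have $\sum_\ell a_\ell^2=\infty$. Otherwise, Young's inequality would make the sequence $2^{-\ell/2}\varphi_\ell=\sum_{i\le\ell}2^{-(\ell-i)/2}a_i$ square summable, and this would put $\varphi$ in $L_2$. By normalizing a long block of the $a_\ell$, we obtain the following. For any $\tau>0$ there are a finite set $I$, starting as late as we wish, and numbers $c_\ell\ge0$ such that

$$\sum_{\ell\in I}c_\ell^2=1,\qquad\Big\|\sum_{\ell\in I}c_\ell\psi_\ell\Big\|_{X'}\le\tau. \tag{6.1}$$

*Halving the dimension.* Choose primes $b_\ell\in(2^{\ell+1},2^{\ell+2})$, and let

$$\Omega_I:=\prod_{\ell\in I}\big(\{0,1\}\times\mathbb Z_{b_\ell}\big),$$

with coordinates $(y_\ell,s_\ell)$. Call a function on $\Omega_I$ *elementary* if it has the form $\prod_\ell\zeta_\ell^{y_\ell}\chi_\ell(s_\ell)$, where $|\zeta_\ell|=1$ and $\chi_\ell$ is a character.

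Let $\Gamma_\ell$ be the operator that flips $y_\ell$, applies $\mathcal H_{b_\ell}$ in $s_\ell$, and multiplies by $\prod_{i\in I,\,i<\ell}(-1)^{y_i}$. These operators are involutions of trace zero, and they anticommute in pairs. By (6.1), $\Gamma:=\sum_\ell c_\ell\Gamma_\ell$ is also an involution of trace zero. Hence $\mathrm{Id}+\Gamma$ has rank $\#\Omega_I/2$.

If $v$ is elementary, then $|\Gamma_\ell v|\le\sqrt{b_\ell}\le2\cdot2^{\ell/2}$, and $\Gamma_\ell v$ is supported on a set of measure at most $2/b_\ell\le2^{-\ell}$. Therefore

$$\int_0^t(\Gamma v)^*\le2\sum_\ell c_\ell2^{\ell/2}\min(t,2^{-\ell})=2\int_0^t\sum_\ell c_\ell\psi_\ell,$$

so that $\|\Gamma v\|_{X'}\le2\tau$.

*Iteration.* Fix $r$ with $36\cdot2^{-r}\le\nu$. Choose disjoint sets $I_1,\dots,I_r$ successively, with operators $\Gamma^{(i)}$, using the parameters

$$\tau_i:=\frac\alpha{2rM_{i-1}},\qquad M_0:=1,\qquad M_i:=M_{i-1}\Big(1+2\sum_{\ell\in I_i}2^{\ell/2}\Big).$$

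Let $I$ now denote their union. Put $B:=\#\Omega_I$ and $U:=\bigotimes_i(\mathrm{Id}+\Gamma^{(i)})$. The rank of $U$ is $2^{-r}B$. For an elementary $v=v_1\otimes\dots\otimes v_r$, telescoping gives $|Uv-v|\le\sum_iM_{i-1}|\Gamma^{(i)}v_i|$. Hence

$$\|Uv-v\|_{X'}\le\alpha. \tag{6.2}$$

We have $B=2^{\#I}\prod_{\ell\in I}b_\ell$. Identify $\mathbb Z_B$ with $\Omega_I$ through the residues modulo the $b_\ell$ and the binary digits of the residue modulo $2^{\#I}$. Every character $v_j(s):=e(js/B)$ then becomes elementary.

*Passage to the circle.* Write $t=(s+\theta)/B$, with $s\in\{0,\dots,B-1\}$ and $0\le\theta<1$. Then $e_j(t)=v_j(s)e(j\theta/B)$. Let $P_j(\theta)$ be the sum of the first $d:=\lceil35N/B\rceil$ terms of the Taylor series of $e(j\theta/B)$. For $j<N$, its error is at most $(2\pi N/B)^d/d!\le2^{-d}$.

Set $h_j(t):=(Uv_j)(s)P_j(\theta)$. By (6.2), $\|e_j-h_j\|_{X'}\le2\alpha+2^{-d}$. These functions lie in a space of dimension $2^{-r}Bd\le2^{-r}(35N+B)$. Since $B$ does not depend on $N$, both required bounds hold for large $N$. $\square$

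**Theorem 6.2** *Let $X$ be a rearrangement invariant Banach function space on $\mathbb T$.*

*(i) If $L_2\subset X$, then (1.2) with $k\ge1$ implies $n\ge c_X(1+C_0)^{-2}N$.*

*(ii) If $L_2\not\subset X$, then for every fixed $k$ there are pairs $(\Phi,\Delta)$ satisfying (1.2) with $C_0=4$ and $n=o(N)$.*

**Proof:** Part (i) is Proposition 3.2(i).

For (ii), put $m:=126k$, fix any $\nu>0$, and apply Lemma 6.1 with $\alpha:=m^{-2k}/30$. Let $\mathcal N$ consist of the $\eta\in\mathcal T_N$ that are orthogonal to all the $h_j$. Its codimension is at most $\nu N$, and

$$|\hat\eta(j)|=|\langle\eta,e_j-h_j\rangle|\le\tfrac1{10}m^{-2k}\|\eta\|_X,\qquad\eta\in\mathcal N. \tag{6.3}$$

Let $g\in\Sigma_{2k}$ have frequency set $\Lambda$. Divide the unit circle into $m$ equal arcs. By the pigeonhole principle, there is a set $W\subset\mathbb T$ of measure $|W|\ge m^{-2k}$ on which each $e_j$, $j\in\Lambda$, stays in one arc. The probability density $\omega:=|W|^{-2}\mathbf 1_W*\mathbf 1_{-W}$ satisfies

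$$\|\omega\|_A=|W|^{-1}\le m^{2k},\qquad|\hat\omega(j)-1|\le2\pi/m\quad(j\in\Lambda).$$

Since $|\hat g(j)|\le\|g\|_X$, we get $\|g-g*\omega\|_X\le(4\pi k/m)\|g\|_X\le\frac1{10}\|g\|_X$. By (6.3), $\|\eta*\omega\|_X\le\frac1{10}\|\eta\|_X$ for $\eta\in\mathcal N$. Convolution with $\omega$ does not increase the $X$ norm, so

$$\|g\|_X\le\tfrac1{10}\|g\|_X+\|g-\eta\|_X+\tfrac1{10}\big(\|g\|_X+\|g-\eta\|_X\big).$$

Thus (3.2) holds with $K=3/2$. As $\nu$ was arbitrary, (ii) follows. $\square$

## 7 Other exponents and mixed-norm estimates

The proof of Theorem 5.3 used the evenness of $p$ only to bound the Wiener norm of $|g|^{p-2}g$. For other exponents we approximate this function, at a cost exponential in $\sqrt k$.

**Theorem 7.1** *For every real $p>2$ there are $c,\delta>0$ such that, for large $N$ and $k\le c(\log N)^2$, (1.2) can be achieved in $L_p$ with $C_0=4$ and $n\le N^{1-\delta}$.*

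**Proof:** Take $\Phi_\gamma$ with $\gamma:=\frac12(\frac12-\frac1p)$. By (5.6), $\|\hat\eta\|_{\ell_\infty}\le CN^{-\gamma}\|\eta\|_{L_p}$ on its null space. In this proof, constants $C$ depend only on $p$.

Let $g$ and $R$ be as in (5.7), and set $\phi(z):=|z|^{p-2}z$ and $\phi_R:=\phi\mathbf 1_{\{|z|\le2R\}}$. For $|z|\le R$ and all $\zeta\in\mathbb C$,

$$|\phi_R(z-\zeta)-\phi(z)|\le C(|\zeta|+|\zeta|^{p-1})(1+|z|)^{p-1}. \tag{7.1}$$

If $|z-\zeta|\le2R$, this follows from the mean value inequality. Otherwise it follows from $|\zeta|\ge R\ge1$.

Fix a Schwartz probability density $\varrho$ on $\mathbb C=\mathbb R^2$ whose Fourier transform is supported in the unit disc. For $\lambda\ge1$, put $\psi:=\phi_R*(\lambda^2\varrho(\lambda\,\cdot))$ and $u:=\psi(g)$. By (7.1), $\|u-\phi(g)\|_{L_q}\le C/\lambda$. Fix $\lambda=\lambda(p)$ so that this is at most $1/10$.

Fourier inversion writes $\psi(z)$ as an integral of the functions $e^{i\operatorname{Re}(\bar\xi z)}$ over $|\xi|\le\lambda$, with a density bounded by $CR^{p+1}$. Since $\|e^{i\operatorname{Re}(\bar\xi g)}\|_A\le e^{\lambda R}$, we obtain $\|u\|_A\le e^{CR}$.

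If $c$ is small and $N$ is large, it follows that $|\langle\eta,u\rangle|\le\frac1{10}\|\eta\|_{L_p}$ for $\eta\in\mathcal N$. Therefore

$$\tfrac9{10}\le|\langle g,u\rangle|\le\tfrac{11}{10}\|g-\eta\|_{L_p}+\tfrac1{10}\big(1+\|g-\eta\|_{L_p}\big),$$

which is (3.2) with $K=3/2$. $\square$

A polynomial range of $k$ is available for all $p>2$ if the error is measured in $L_2$.

**Theorem 7.2** *Let $2<p<\infty$ and $0<\varepsilon<1/2$. There is $\delta>0$ such that, for large $N$ and $k\le N^{1/2-\varepsilon}$, some pair with $n\le N^{1-\delta}$ satisfies*

$$\|f-\Delta(\Phi f)\|_{L_2}\le4\sigma_k(f)_{L_p},\qquad f\in\mathcal T_N.$$

**Proof:** Put $\theta:=\frac12-\frac1p$ and take $\Phi_\gamma$ with $\gamma:=\varepsilon\theta$. If $g\in\Sigma_{2k}$ and $\|g\|_{L_2}=1$, the Hausdorff–Young and Hölder inequalities give $\|g\|_{L_p}\le\|\hat g\|_{\ell_q}\le(2k)^\theta$. For $\eta\in\mathcal N$, (5.6) yields

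$$1=\langle g-\eta,g\rangle+\langle\eta,g\rangle\le\|g-\eta\|_{L_p}+b\mu_p(2k)^{2\theta}N^{\gamma-\theta}\big(1+\|g-\eta\|_{L_p}\big).$$

The last coefficient is $O(N^{-\varepsilon\theta})$. For large $N$, Lemma 3.1(ii) therefore applies with $Y=L_2$, $X=L_p$ and $K=3/2$. $\square$

**Remark 7.3** For $p>2$ not an even integer, Theorems 4.2 and 7.1 leave the range between $(\log N)^2$ and $N^{1/p}$ undecided. To extend Theorem 5.3, with some constant $C_0(p)$, it would suffice to find, for each $g\in\Sigma_{2k}$ with $\|g\|_{L_p}=1$, a function $u$ such that $\langle g,u\rangle=1$, $\|u\|_{L_q}\le C$ and $\|\hat u\|_{\ell_q}\le Ck^{(p-2)/2}$. We do not know whether such a function always exists.

## References

[1] J. Alman and R. Williams, Probabilistic rank and matrix rigidity, *Proc. 49th ACM STOC*, 2017.

[2] S. V. Astashkin and Yu. V. Malykhin, Rigidity of sets of independent functions in symmetric spaces, arXiv:2607.06530.

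[3] C. Bennett and R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.

[4] A. Bourrier, M. Davies, T. Peleg, P. Pérez and R. Gribonval, Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems, *IEEE Trans. Inf. Theory* **60** (2014).

[5] A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, *J. Amer. Math. Soc.* **22** (2009), 211–231.

[6] F. Dai and V. Temlyakov, Lebesgue-type inequalities in sparse sampling recovery, arXiv:2307.04161.

[7] D. Donoho and P. Stark, Uncertainty principles and signal recovery, *SIAM J. Appl. Math.* **49** (1989), 906–931.

[8] Z. Dvir and A. Liu, Fourier and circulant matrices are not rigid, *Theory of Computing* **16** (2020).

[9] T. Jahn, T. Ullrich and F. Voigtlaender, Sampling numbers of smoothness classes via $\ell^1$-minimization, *J. Complexity* **79** (2023).

[10] Yu. Malykhin, Matrix and tensor rigidity and $L_p$-approximation, arXiv:2010.14801.

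[11] Yu. Malykhin, Widths and rigidity, arXiv:2205.03453.

[12] Yu. Malykhin, Low-dimensional approximation of uniformly bounded orthonormal systems, arXiv:2609.37790.

[13] Yu. Malykhin and K. Ryutin, Widths and rigidity of unconditional sets and random vectors, arXiv:2404.10098.

[14] M. Moeller, S. Neumayer, K. Pozharska, T. Sommerfeld and T. Ullrich, High-dimensional sparse recovery from function samples – Decoders, guarantees and instance optimality, arXiv:2503.16209.

[15] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

[16] A. Sinai, Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$, arXiv:2608.12170.

[17] A. Zygmund, *Trigonometric Series*, vol. II, 2nd ed., Cambridge University Press, 1959.
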